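\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Price of Many Seeds in Adversarial Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
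We study the adversarial influence maximization game of Khim, Jog, and Loh on undirected graphs with $n$ vertices, $k$ seeds per round, and $T$ rounds. They proved pseudo-regret $O(\sqrt{Tn})$ for one seed, and $O(k\sqrt{Tn})$ against a $1-1/e$ fraction of the optimum for $k$ seeds. We prove the bound $O(\sqrt{kT\ln(en/k)/\ln(ek)})$ against the full optimum, for every graph and every $k$. We also show that the exponent of $k$ is optimal: on sufficiently large complete graphs and over long horizons, the minimax pseudo-regret is $k^{1/2-o(1)}\sqrt{T\ln n}$. The upper bound uses mirror descent with the entropies of random subsamples of the seeds, and the lower bound uses locally decodable codes. Against a $1-1/e$ fraction of the optimum, in contrast, a polynomial-time strategy has pseudo-regret at most $2\sqrt{T\ln(n/k)}$.
\end{abstract}

\section{Introduction}

An advertiser who can approach only $k$ members of a social network would like to choose those whose recommendations will travel furthest. Kempe, Kleinberg, and Tardos~\cite{KKT} studied this problem when the random law of the spread is known. Much later work treats an unknown but fixed law, which is learned over repeated campaigns~\cite{CV,LNO,Wen}.

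Khim, Jog, and Loh~\cite{KJL} removed the stochastic assumption. In their game, an adversary decides which edges transmit in each of $T$ rounds, and the player earns the fraction of the $n$ vertices reached from the seeds. For undirected graphs and one seed, their main theorem bounds the pseudo-regret by $2^{1/4}\sqrt{Tn}$, and their lower bound is $\frac{2}{243}\sqrt T$. For $k$ seeds they prove the bound $2^{1/4}k\sqrt{Tn}$, with the benchmark scaled by $1-1/e$. They ask for the true rate and for lower bounds with several seeds. Later results on submodular bandits~\cite{NT,PRVC} also apply to this game, and~\cite{PRVC} gives scaled pseudo-regret $O(\sqrt{knT\ln n})$. All these upper bounds are polynomial in $n$, and for $k>1$ they concede a constant fraction of the optimum.

We determine the unscaled minimax pseudo-regret on large complete graphs up to a factor $k^{o(1)}$. For large $k$, $\ln n\ge k^{2/\ln\ln k}$, and $T\ge k\ln(en/k)$, we show that
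\begin{equation}\label{eq:summary}
k^{\frac12-\frac{2}{\ln\ln k}}
\;\le\;
\frac{\text{minimax pseudo-regret}}{\sqrt{T\ln(en/k)}}
\;\le\;
271\sqrt{\frac{k}{\ln(ek)}}.
\end{equation}
The upper bound holds for all undirected graphs and all $n$, $k$, and $T$. A natural guess for the rate is $\sqrt{T\ln\binom nk}$, which exponential weights over all seed sets would achieve if every edge were revealed after every round. By~\eqref{eq:summary}, this guess has the right exponents, yet the player can beat it by an unbounded factor using only local feedback. We also prove that the scaled pseudo-regret has an upper bound that does not grow with $k$. For a single seed, our results give the rate $\sqrt{T\ln n}$ and close the gap in~\cite{KJL}.

Section~\ref{sec:background} defines the game, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} describes what remains open. The appendices discuss related work and contain the proofs.

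\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$ and $\Lambda=\ln(en/k)$, and $\cK_n$ is the complete graph. For functions $p,g$ on a finite set, $\ip pg=\sum_s p(s)g(s)$. The Kullback--Leibler divergence is $\KL$, the field with $Q$ elements is $\F_Q$, and $0^0=1$. The symbol $\E_t$ denotes expectation conditional on the rounds before $t$.

\section{Background and preliminaries}\label{sec:background}

We recall the model of~\cite{KJL} for undirected graphs.

\subsection{Adversarial repeated games}

The player knows an undirected graph $G=(V,E)$ with $|V|=n$, a budget $1\le k\le n$, and a horizon $T$. Before play begins, the adversary chooses sets $A_1,\dots,A_T\subseteq E$ of open edges, possibly at random. Let $\Pi_t$ be the partition of $V$ into the connected components of $(V,A_t)$, and let $w_C=|C|/n$ be the \emph{weight} of a component $C$. In round $t$, the player chooses a set $S_t$ of $k$ seeds and earns $f_t(S_t)$, where
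\[
f_t(S)=\sum_{C\in\Pi_t}w_C\,\ind\{S\cap C\ne\emptyset\}.
\]
The player then sees the status of each edge with a reached endpoint. This reveals the component of each seed, which is all that our strategies use.

\subsection{Minimax regret}

For $\alpha\in(0,1]$, the \emph{scaled pseudo-regret} is
\[
\overline R_T^{\,\alpha}=\max_{|S|=k}\E\Big[\alpha\sum_{t=1}^T f_t(S)-\sum_{t=1}^T f_t(S_t)\Big].
\]
The \emph{pseudo-regret} is $\overline R_T=\overline R_T^{\,1}$. We write $R_T^*(G,k)=\inf\sup\overline R_T$, with the infimum over player strategies and the supremum over adversaries.

Fix a player strategy and a random adversary. Then
\begin{equation}\label{eq:derandomize}
\overline R_T
\le\E\Big[\max_{|S|=k}\sum_t f_t(S)-\sum_t f_t(S_t)\Big]
\le\max_{A_1,\dots,A_T}\overline R_T,
\end{equation}
where the last maximum is over deterministic adversaries. Indeed, the middle term is the average pseudo-regret against the realized sequence $(A_t)$. We may therefore assume a deterministic adversary in upper bounds, and work with the middle term in lower bounds.

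\section{Main results}\label{sec:results}

We first bound the unscaled pseudo-regret from above and below, and then turn to the scaled pseudo-regret.

\subsection{Upper bounds}

Our strategy runs mirror descent over distributions on $k$-tuples of vertices, and it explores by replacing each seed with a uniform vertex with small probability. The analysis separates large components from small ones. Uniform vertices tend to land in large components, so exploration earns an extra reward that pays for the variance these components cause. The reward from small components can be estimated from a random sample of about $k/\ln k$ seeds. A regularizer built from the entropies of such samples then charges the player for only about $k/\ln k$ seeds.

\begin{theorem}[Any number of seeds]\label{thm:upper}
For every undirected graph $G$ on $n$ vertices, every $1\le k\le n$, and every $T\ge1$,
\[
R_T^*(G,k)\le 271\sqrt{\frac{kT\ln(en/k)}{\ln(ek)}}.
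\]
\end{theorem}

\begin{remark}
For $k=1$, this replaces $\sqrt n$ by $\sqrt{\ln n}$ in \cite[Theorem~1]{KJL}. If $k\ge n^{\epsilon}$ for a fixed $\epsilon>0$, the bound is $O(\sqrt{kT})$, with no logarithm. The structure of undirected graphs is essential: for general coverage functions, regret of order $\sqrt{kT\ln(n/k)}$ is unavoidable even with full information~\cite{SG}.
\end{remark}

\subsection{Lower bounds}

The next theorem shows that the saving over $\sqrt k$ cannot be a power of $k$. Both theorems in this subsection hold even if the player sees all of $A_t$ after round $t$.

\begin{theorem}[The exponent of $k$]\label{thm:lower}
There is an absolute constant $k_0$ such that, for $k\ge k_0$, $\ln n\ge k^{2/\ln\ln k}$, and all $T\ge1$,
\[
R_T^*(\cK_n,k)\ge k^{-2/\ln\ln k}\min\Big\{T,\sqrt{kT\ln(en/k)}\Big\}.
\]
\end{theorem}

Since pseudo-regret never exceeds $T$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
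\[
R_T^*(\cK_n,k)=k^{-o(1)}\min\big\{T,\sqrt{kT\ln n}\big\}\qquad\text{as }k\to\infty,
\]
uniformly over all $T$ and this range of $n$. The range requires $n$ to be superpolynomial in $k$. For smaller graphs we prove weaker bounds.

\begin{theorem}[Smaller graphs]\label{thm:small}
\leavevmode
\begin{enumerate}
\item[(a)] If $n\ge4k$, then $R_T^*(\cK_n,k)\ge\frac1{320}\min\{T,\sqrt{T\Lambda}\}$.
\item[(b)] If $k$ exceeds an absolute constant, $n\ge k\ln k$, and $T\ge k\Lambda$, then
\[
R_T^*(\cK_n,k)\ge k^{1/(128\ln\ln k)}\sqrt{T\Lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By part (a), Theorem~\ref{thm:upper} has the optimal dependence on $n$ and $T$ for each fixed $k$. By part (b), no bound of the form $\sqrt T\,(\ln n)^{O(1)}$ holds for all $k$, even when $n=k^2$.
\end{remark}

\subsection{Upper bounds in polynomial time}

The strategy behind Theorem~\ref{thm:upper} stores $n^k$ probabilities. With a scaled benchmark, one distribution on $V$ suffices. Let $\alpha_k=1-(1-1/k)^k$, so that $\alpha_1=1$ and $\alpha_k>1-1/e$.

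\begin{theorem}[Scaled pseudo-regret]\label{thm:scaled}
For every undirected graph and $1\le k<n$, there are polynomial-time strategies that guarantee, respectively,
\[
\overline R_T^{\,\alpha_k}\le2\sqrt{T\ln(n/k)}
\qquad\text{and}\qquad
\overline R_T^{\,1-1/e}\le9k\ln(n/k)
\]
against every adversary.
\end{theorem}

\begin{remark}
Thus the bound $2^{1/4}k\sqrt{Tn}$ of \cite[Theorem~3]{KJL} improves to $\min\{2\sqrt{T\ln(n/k)},\,9k\ln(n/k)\}$. Our strategies also choose all $k$ seeds at once, whereas that of~\cite{KJL} receives feedback after each seed.
\end{remark}

\section{Discussion}\label{sec:discussion}

On large complete graphs, competing with the best set of $k$ seeds costs a factor $k^{1/2-o(1)}$ more than competing with the best single seed, and this factor is $o(\sqrt k)$. We have not determined the lower-order term. In particular, we do not know whether $\sqrt{k/\ln k}$ is the true order.

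We also leave open the exponent of $k$ when $n$ is polynomial in $k$. A smaller exponent there would have consequences in coding theory. Suppose the pseudo-regret is $O(k^{1/2-\epsilon}\sqrt{T\ln n})$ for $n=k^2$. By Proposition~\ref{prop:code} below, for every fixed $q$, a binary $q$-query code of length $K$ as in Definition~\ref{def:code} could then encode only $O_q(K^{1-2\epsilon})$ bits. The general bounds we know for such codes have exponent $1-2/q$~\cite{JM,KdW}, which tends to $1$. Finally, it would be interesting to know which sparse graphs allow a milder dependence on $k$.

\appendix

\section{Related work}

Our reward estimates divide by the probability of observing a component. This is the usual device for bandits with feedback graphs~\cite{Alon,MS}. With one seed, the feedback graph here is a disjoint union of cliques. Its independence number can be as large as $n$, so the general bounds for such graphs do not improve on~\cite{KJL}. We use in addition that the rewards of the cliques sum to one. Carpentier and Valko~\cite{CV} used uniform seeds to detect influential vertices in a stochastic model.

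The rewards $f_t$ are coverage functions. For general monotone submodular rewards with full information, Harvey, Liaw, and Soma~\cite{HLS} obtain scaled regret $O(\sqrt{kT\ln(n/k)})$ with factor $1-1/e-\epsilon$. The strategy of Theorem~\ref{thm:scaled} follows Pasteris et al.~\cite{PRVC}, who draw $k$ items independently and apply exponentiated gradient to the concave expected reward. We add an estimator based on components, and observe that uniform exploration cancels its variance. Nikolaou and Terzi~\cite{NT} previously used the gap between $\alpha_k$ and $1-1/e$ to pay for exploration.

Theorem~\ref{thm:upper} uses the standard analysis of mirror descent~\cite{BC}. Learning at several scales is familiar from algorithmic chaining~\cite{CGGG} and multiscale entropic regularization~\cite{BCLLM}. In our regularizer, the scales are sampling rates. Valiant and Valiant~\cite{VV} discovered that about $k/\ln k$ samples suffice to estimate a support size of at most $k$. Lemma~\ref{lem:cheb} adapts the Chebyshev estimator of Wu and Yang~\cite{WY} for that problem.

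The description of locally decodable codes by matchings is due to Katz and Trevisan~\cite{KT}. Bri\"et, Dvir, and Gopi~\cite{BDG} related such codes to the slow uniform convergence of averages of smooth functions, which is close in spirit to our lower bound. The codes in Lemma~\ref{lem:codes} are not new. They are multiplicity codes~\cite{KSY}, decoded from derivatives along a line as in Woodruff and Yekhanin~\cite{WYek}. Our contribution is the reduction from codes to the influence game.

\section{Proofs}

This appendix gives one general proposition for the upper bound and one for the lower bounds. Appendices~\ref{app:upper} and~\ref{app:lower} apply them.

\subsection{Upper bounds for adversarial models}\label{app:strategy}

We begin with the strategy for Theorem~\ref{thm:upper}. Set
\[
J=\max\Big\{1,\Big\lfloor\tfrac13\sqrt{\ln k}\Big\rfloor\Big\},\qquad
\gamma=\sqrt{\frac{31k\Lambda}{J^2T}},\qquad
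a=\frac{\gamma\sqrt k}{1+\gamma\sqrt k}.
\]
We will prove that $\overline R_T\le8\gamma T$. This is trivial for $\gamma>1/2$, so assume $\gamma\le1/2$. Define sampling rates and learning rates by
\[
\rho_0=1,\quad\eta_0=\frac a2,\qquad\text{and}\qquad
\rho_j=\frac{j^2}{J^2},\quad\eta_j=\frac{2^j\gamma}{20}\quad(1\le j\le J).
\]
The set of levels in use is $\cJ=\{0,\dots,J\}$ if $\gamma<k^{-1/4}$, and $\cJ=\{1,\dots,J\}$ otherwise. Call a component \emph{large} if $w_C>k^{-1/2}$, and \emph{small} otherwise.

For a tuple $s$ of vertices, let $N_C(s)$ be its number of entries in $C$, and let $\chi_C(s)=\ind\{N_C(s)\ge1\}$. For $s\in V^k$ and $I\subseteq[k]$, let $s_I$ be the restriction of $s$ to $I$, and let $p_I$ be the law of $s_I$ when $s\sim p$. We write $I\sim\rho$ if $I$ contains each index independently with probability $\rho$. For distributions $\nu,p$ on $V^k$, with $p$ positive, define
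\[
D(\nu,p)=\sum_{j\in\cJ}\frac1{\eta_j}\,\E_{I\sim\rho_j}\KL(\nu_I\,\|\,p_I).
\]
This is the Bregman divergence of the convex function $F(p)=\sum_{j\in\cJ}\eta_j^{-1}\E_{I\sim\rho_j}\ip{p_I}{\ln p_I}$.

\begin{framed}
\noindent\textbf{Mirror descent with subsampled entropies}

\medskip\noindent
Let $p_1$ be uniform on $V^k$. In round $t=1,\dots,T$:
\begin{enumerate}
\item[(1)] Draw a tuple from $p_t$. Replace each entry, independently with probability $\gamma$, by an independent uniform vertex. Call the result $\tilde s$, and play any $k$-set containing its entries.
\item[(2)] For $C\in\Pi_t$, set $\pi_C=\E_t\chi_C(\tilde s)$ and $u_C=w_C\chi_C(\tilde s)/\pi_C$.
\item[(3)] Set $\hat f_t(s)=\sum_Cu_C\chi_C(s)$. The sum is over all components if $0\in\cJ$, and over the small components otherwise.
\item[(4)] Set $p_{t+1}=\argmax_\nu\{\ip{\nu}{\hat f_t}-D(\nu,p_t)\}$, where $\nu$ ranges over distributions on $V^k$.
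\end{enumerate}
\end{framed}

The player can carry out step (2), since $u_C\ne0$ only for observed components, and $\pi_C$ is determined by $C$, $p_t$, and $\gamma$.

\begin{proposition}\label{prop:omd}
Each $p_t$ is positive. Suppose that in each round there are functions $g_{t,j}$ of subtuples such that
\[
\hat f_t=\sum_{j\in\cJ}\phi_{t,j},\qquad\phi_{t,j}(s)=\E_{I\sim\rho_j}\,g_{t,j}(s_I).
\]
Define
\[
\Gamma_{t,j}=\frac1{\eta_j}\ln\Big(\E_{s\sim p_t}\E_{I\sim\rho_j}e^{\eta_jg_{t,j}(s_I)}\Big)-\ip{p_t}{\phi_{t,j}}.
\]
Then every distribution $\nu$ on $V^k$ satisfies
\[
\sum_{t=1}^T\ip{\nu-p_t}{\hat f_t}\le D(\nu,p_1)+\sum_{t=1}^T\sum_{j\in\cJ}\Gamma_{t,j}.
\]
\end{proposition}

\begin{proof}
Suppose $p_t$ is positive. The objective in step (4) is a sum of continuous concave terms. Since $\rho_J=1$, one of them is the strictly concave term $-\KL(\nu\|p_t)/\eta_J$, so there is a unique maximizer. If it had a zero coordinate, mixing in an $\epsilon$ fraction of $p_t$ would increase this term by order $\epsilon\ln(1/\epsilon)$. By concavity, the other terms would decrease by at most $O(\epsilon)$. Hence $p_{t+1}$ is positive.

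It follows that $\hat f_t-\nabla F(p_{t+1})+\nabla F(p_t)$ is a constant vector. The three-point identity for Bregman divergences gives
\begin{equation}\label{eq:threepoint}
\ip{\nu-p_t}{\hat f_t}=D(\nu,p_t)-D(\nu,p_{t+1})+\Big[\ip{p_{t+1}-p_t}{\hat f_t}-D(p_{t+1},p_t)\Big].
\end{equation}
For each $j$ and $I$, the Gibbs variational inequality states that
\[
\E_{s\sim p_{t+1}}g_{t,j}(s_I)-\frac1{\eta_j}\KL\big((p_{t+1})_I\,\|\,(p_t)_I\big)
\le\frac1{\eta_j}\ln\E_{s\sim p_t}e^{\eta_jg_{t,j}(s_I)}.
\]
Average over $I\sim\rho_j$, move the average inside the logarithm by Jensen's inequality, and sum over $j$. This bounds the bracket in~\eqref{eq:threepoint} by $\sum_j\Gamma_{t,j}$. Summing over $t$ and using $D\ge0$ finishes the proof.
\end{proof}

\subsection{Lower bounds for adversarial models}

Our adversaries are built from codes in which every message bit can be read from many disjoint small sets of positions.

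\begin{definition}\label{def:code}
For positive integers $K,q,\ell,m$, a \emph{$(K,q,\ell,m)$-code} is a map $\Enc:\F_2^m\to(\F_2^\ell)^K$ with the following property. For each $j\in[m]$, there is a family $\cM_j$ of disjoint $q$-subsets of $[K]$ covering at least $K/2$ positions, and there are linear forms $\lambda_{j,i}:\F_2^\ell\to\F_2$, such that
\[
\sum_{i\in e}\lambda_{j,i}(\Enc(\mu)_i)=\mu_j\qquad\text{for all }e\in\cM_j\text{ and }\mu\in\F_2^m.
\]
\end{definition}

\begin{proposition}\label{prop:code}
Suppose a $(K,q,\ell,m)$-code exists, $K\le k$, and $n\ge2^{\ell+1}k$. Then for all $T\ge1$, even with full information,
\[
R_T^*(\cK_n,k)\ge\frac{K}{160\,q\,2^q\,k}\,\min\Big\{T,\sqrt{\frac m\ell\,T\Lambda}\Big\}.
\]
\end{proposition}

\begin{remark}
In the proof, a seed set spells a word with one symbol per seed. All words have the same expected reward, so the player has nothing to learn. The adversary rewards a random value of one message bit at a time, and in hindsight a single codeword is on the favorable side of every bit.
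\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
\emph{Step 1: Enlarging the code.}
Let $L=\lfloor\log_2(n/k)\rfloor\ge\ell+1$ and $b=\lfloor(L-1)/\ell\rfloor\ge1$. Encode $b$ separate messages, concatenate their $b$ symbols at each position, and pad with zeros to length $L$. This gives a $(K,q,L,M)$-code with $M=bm$, for which we keep the notation $\Enc$, $\cM_j$, $\lambda_{j,i}$. The last coordinate of every encoded symbol is zero, and no form uses it. We add this coordinate to every form, so that all the forms are nonzero. Since $L\le(b+1)\ell$, we have $\Lambda\le L+2\le4b\ell$, and hence
\begin{equation}\label{eq:M}
M\ge\frac{m\Lambda}{4\ell}.
\end{equation}

\emph{Step 2: The adversary.}
Choose disjoint groups of vertices $V_i=\{i\}\times\F_2^L$ for $i\in[k]$. Any remaining vertices will always be isolated. Each group has weight $\omega=2^L/n$, and $\omega>1/(2k)$ and $1/n\le\omega/4$. A \emph{transversal} is a set consisting of one vertex from each group.

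Split $[T]$ into $M$ blocks $\cT_1,\dots,\cT_M$, possibly empty, whose sizes differ by at most one. Let $\theta=1/(2q)$. Independently in each round $t\in\cT_j$, the adversary acts as follows.
\begin{itemize}
\item With probability $1-\theta$, it plays a \emph{group round}, opening exactly the edges inside the groups. Set $\xi_t=0$.
\item With probability $\theta$, it plays a \emph{test round}. It draws a uniform $\beta\in\F_2$, and we set $\xi_t=(-1)^\beta$. For each $e\in\cM_j$, it draws $(z_i)_{i\in e}\in\F_2^e$ uniformly subject to $\sum_{i\in e}z_i=\beta$, and forms the set
\[
C_e=\{(i,\sigma):i\in e,\ \lambda_{j,i}(\sigma)\ne z_i\}.
\]
It opens exactly the edges inside these sets.
\end{itemize}
The sets $C_e$ are disjoint. Because the forms are nonzero, each has weight exactly $q\omega/2$.

\emph{Step 3: The player's reward.}
A transversal earns $k\omega$ in a group round. In a test round, after averaging over $\beta$, the vector $(z_i)_{i\in e}$ is uniform for each $e$. So all transversals have the same mean reward $v_j$ in a test round of block $j$. Their overall mean in round $t\in\cT_j$ is $\bar v_t=(1-\theta)k\omega+\theta v_j$.

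Now let $S$ be a $k$-set that misses $r$ groups. Choose a transversal $S'$ that contains a vertex of $S$ in each group that $S$ meets, so that $|S\setminus S'|=r$. In a group round,
\[
f_t(S)\le(k-r)\omega+\frac rn\le f_t(S')-\frac34r\omega.
\]
In a test round, every component has weight at most $q\omega/2$, so $f_t(S)\le f_t(S')+rq\omega/2$. Since $\theta q/2=\frac14\le\frac34(1-\theta)$, we get $\E f_t(S)\le\bar v_t$. The player's choice $S_t$ is independent of $A_t$, so every strategy has $\E f_t(S_t)\le\bar v_t$.

\emph{Step 4: The reward of a codeword.}
For $\mu\in\F_2^M$, consider the transversal
\[
S_\mu=\{(i,\Enc(\mu)_i):i\le K\}\cup\{(i,0):K<i\le k\}.
\]
It misses $C_e$ exactly when $z_i=\lambda_{j,i}(\Enc(\mu)_i)$ for all $i\in e$. Given $\beta$, this has probability $2^{1-q}$ if $\beta=\mu_j$, and probability $0$ otherwise.

Let $2\kappa_j$ be the mean test reward of $S_\mu$ given $\beta\ne\mu_j$, minus that given $\beta=\mu_j$. If $q\ge2$, each $z_i$ is uniform given $\beta$, so the isolated seeds contribute equally to both means. Then $2\kappa_j=|\cM_j|\,q\omega2^{-q}$. If $q=1$, then $2\kappa_j=|\cM_j|(\omega/2-1/n)\ge|\cM_j|\omega/4$. In both cases $\kappa_j$ does not depend on $\mu$. Using $q|\cM_j|\ge K/2$ and $\omega>1/(2k)$, we find
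\[
\kappa_j\ge\kappa:=\frac{K}{16\cdot2^qk}.
\]
Write $\xi=(\xi_1,\dots,\xi_T)$. The rounds are independent, so for $t\in\cT_j$ and every $\mu$,
\[
\E[f_t(S_\mu)\mid\xi]=(1-|\xi_t|)k\omega+|\xi_t|v_j-\kappa_j(-1)^{\mu_j}\xi_t.
\]

\emph{Step 5: The best codeword in hindsight.}
Choose $\mu$ as a function of $\xi$ so that $(-1)^{\mu_j}\sum_{t\in\cT_j}\xi_t\le0$ for all $j$. Then
\[
\E\max_{|S|=k}\sum_tf_t(S)\ge\sum_t\bar v_t+\kappa\sum_{j=1}^M\E\Big|\sum_{t\in\cT_j}\xi_t\Big|.
\]
A sum $X$ of $h\ge1$ independent uniform signs has $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{h/3}$, by H\"older's inequality. Each $\xi_t$ is distributed as a uniform sign times an independent Bernoulli$(\theta)$ variable. Applying Jensen's inequality to the Bernoulli variables gives $\E|\sum_{t\in\cT_j}\xi_t|\ge\theta\sqrt{|\cT_j|/3}$.

If $T\le M$, then $\sum_j\sqrt{|\cT_j|}=T$. Otherwise each block has size at least $T/(2M)$, and the sum is at least $\sqrt{MT/2}$. By Step 3 and~\eqref{eq:derandomize},
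\[
R_T^*(\cK_n,k)\ge\frac{\kappa\theta}{\sqrt3}\min\big\{T,\sqrt{MT/2}\big\}.
\]
The proposition follows from~\eqref{eq:M} and $32\sqrt{24}<160$.
\end{proof}

\section{Additional upper bound proofs}\label{app:upper}

We keep the notation of Appendix~\ref{app:strategy} and fix a deterministic adversary.

\subsection{Preliminaries}

Let $B=2\cdot3^{J^2}$. We will use the inequalities
\begin{equation}\label{eq:J}
\frac{\ln(ek)}{37}\le J^2\le k^{1/4},\qquad\text{and}\qquad 4^JB^2\le\sqrt k\quad\text{if }J\ge2.
\end{equation}
The first follows from $J\ge1$ and $2J\ge\frac13\sqrt{\ln k}$. The second is trivial if $J=1$. If $J\ge2$, then $J^2\le\frac19\ln k\le k^{1/4}$, and $4^JB^2=4^{J+1}9^{J^2}\le36^{J^2}\le e^{4J^2}\le k^{4/9}$.

The first lemma splits the indicator of meeting a component into geometrically decreasing pieces. The $j$th piece has an unbiased estimate from a sample of rate $\rho_j$.

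\begin{lemma}\label{lem:cheb}
There are functions $\Delta_j$ and $h_j$ on the nonnegative integers, for $1\le j\le J$, such that $h_j(0)=0$, $|h_j|\le B$, and for all $N\ge0$,
\[
\sum_{j=1}^J\Delta_j(N)=\ind\{N\ge1\},\qquad
|\Delta_j(N)|\le10\cdot4^{-j}\,\ind\{N\ge1\},\qquad
\E\,h_j(\Bin(N,\rho_j))=\Delta_j(N).
\]
\end{lemma}

\begin{proof}
Let $d=J^2$, and let $\mathsf T_d$ be the Chebyshev polynomial of the first kind of degree $d$. It satisfies $|\mathsf T_d|\le1$ on $[-1,1]$ and $\mathsf T_d(\cosh\tau)=\cosh(d\tau)\ge(\cosh\tau)^d$. By the recurrence $\mathsf T_{i+1}(x)=2x\mathsf T_i(x)-\mathsf T_{i-1}(x)$, the absolute values of its coefficients sum to at most $3^d$.

Fix $1\le j<J$, put $y=1-\rho_j/d=1-j^2/d^2\in(0,1)$, and define
\[
H(x)=\frac{\mathsf T_d(x/y)}{\mathsf T_d(1/y)}=\sum_{i=0}^dc_ix^i,\qquad P_j(N)=1-H(y^N).
\]
Then $\sum_ic_i=1$, $P_j(0)=0$, and $\sum_i|c_i|\le3^dy^{-d}/\mathsf T_d(1/y)\le3^d$. Write $1/y=\cosh\tau$ with $\tau>0$. Since $y\ge e^{-\tau^2/2}\ge1-\tau^2/2$, we have $d\tau\ge\sqrt2\,j\ge j\ln4$. For $N\ge1$, we have $|H(y^N)|\le1/\cosh(d\tau)$, so
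\begin{equation}\label{eq:approx}
|P_j(N)-1|\le2\cdot4^{-j}\qquad(N\ge1).
\end{equation}

For $\rho\in[\rho_j,1]$, put $x_i=1-(1-y^i)/\rho$. As $0\le1-y^i\le d(1-y)=\rho_j$, we have $x_i\in[0,1]$. If $X\sim\Bin(N,\rho)$, then $\E x_i^X=(1-\rho+\rho x_i)^N=y^{iN}$. Therefore the function $h_{j,\rho}(X)=\sum_ic_i(1-x_i^X)$ vanishes at $0$, is bounded by $3^d$ in absolute value, and has mean $P_j(N)$.

At the two ends, set $P_0=h_{0,\rho}=0$ and $P_J(N)=h_{J,1}(N)=\ind\{N\ge1\}$. Then~\eqref{eq:approx} also holds for $j=0$ and $j=J$. The functions $\Delta_j=P_j-P_{j-1}$ and $h_j=h_{j,\rho_j}-h_{j-1,\rho_j}$ have the stated properties.
\end{proof}

The second lemma describes the effect of exploration in a fixed round $t$. Write $p=p_t$ and $p_C=\ip p{\chi_C}$.

\begin{lemma}\label{lem:explore}
The following hold for the components $C\in\Pi_t$.
\begin{enumerate}
\item[(i)] Every component has $\pi_C>0$, $\pi_C\ge p_C/2$, and $\pi_C\ge p_C-\gamma$.
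\item[(ii)] Every large component has $\pi_C\ge a$ and $\pi_C\ge p_C+a(1-p_C)-\gamma$.
\item[(iii)] We have $\sum_Cu_C\le2/\gamma$, and $u_C\le2/(\gamma\sqrt k)$ if $C$ is small.
\item[(iv)] For any real numbers $z_C$ that do not depend on $\tilde s$,
\[
\E_t\Big(\sum_Cu_Cz_C\Big)^2\le\sum_C\frac{w_Cz_C^2}{\pi_C}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let
\[
a_C=1-(1-\gamma w_C)^k\ge1-e^{-\gamma kw_C}\ge\frac{\gamma kw_C}{1+\gamma kw_C}.
\]
In particular, $a_C\ge a$ for large $C$. In step (1), an entry outside $C$ stays outside with probability $1-\gamma w_C$. An entry in $C$ leaves with probability $\gamma(1-w_C)\le\gamma(1-\gamma w_C)$. Hence
\[
1-\pi_C\le(1-a_C)(1-p_C+\gamma p_C).
\]
This gives $\pi_C\ge a_C$, $\pi_C\ge(1-\gamma)p_C$, and $\pi_C\ge p_C+a_C(1-p_C)-\gamma$, which prove (i) and (ii).

Next, $u_C\le w_C/a_C\le w_C+1/(\gamma k)$, and at most $k$ of the $u_C$ are nonzero. This proves (iii). Finally, the weights sum to one, so Jensen's inequality gives $(\sum_Cu_Cz_C)^2\le\sum_Cw_C\chi_C(\tilde s)z_C^2/\pi_C^2$. Taking expectations proves (iv).
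\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We apply Proposition~\ref{prop:omd}, omitting the index $t$ from $g_{t,j}$ and $\phi_{t,j}$. Take
\[
g_0(s)=\phi_0(s)=\sum_{C\text{ large}}u_C\chi_C(s),
\]
and for $1\le j\le J$, take
\[
g_j(s_I)=\sum_{C\text{ small}}u_Ch_j(N_C(s_I)),\qquad
\phi_j(s)=\sum_{C\text{ small}}u_C\Delta_j(N_C(s)).
\]
For fixed $s$ and $I\sim\rho_j$, the count $N_C(s_I)$ has law $\Bin(N_C(s),\rho_j)$. So Lemma~\ref{lem:cheb} shows that the hypothesis of the proposition holds. Define
\[
U_t=\ind\{0\in\cJ\}\;a\sum_{C\text{ large}}w_C(1-p_C).
\]

\begin{lemma}\label{lem:stability}
In every round, $\E_t\sum_{j\in\cJ}\Gamma_{t,j}\le3\gamma+U_t$.
\end{lemma}

\begin{proof}
\emph{Small components.}
Fix $1\le j\le J$, a tuple $s$, and the values $u_C$. Since the components are disjoint, the counts $N_C(s_I)$ are independent. The term of $g_j$ for $C$ lies in $[-Bu_C,Bu_C]$, and it vanishes if $\chi_C(s)=0$. Let $W(s)=\sum_{C\text{ small}}u_C^2\chi_C(s)$. By Hoeffding's lemma,
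\[
\E_{I\sim\rho_j}e^{\eta_jg_j(s_I)}\le e^{\eta_j\phi_j(s)+b_j(s)},\qquad
b_j(s)=\ind\{j<J\}\,\tfrac12\eta_j^2B^2W(s).
\]
No correction is needed for $j=J$, because then $I=[k]$.

Lemma~\ref{lem:explore}(iii) gives $W\le4/(\gamma^2\sqrt k)$, so $0\le b_j\le1/200$ by~\eqref{eq:J}. It also gives
\[
|\eta_j\phi_j|\le\frac{2^j\gamma}{20}\cdot10\cdot4^{-j}\cdot\frac2\gamma\le\frac12.
\]
Since $e^x\le1+x+x^2$ for $x\le1$, we obtain $e^{\eta_j\phi_j+b_j}\le1+\eta_j\phi_j+2\eta_j^2\phi_j^2+2b_j$. Averaging over $s\sim p$ and using $\ln x\le x-1$ yields
\[
\Gamma_{t,j}\le2\eta_j\ip p{\phi_j^2}+\ind\{j<J\}\,\eta_jB^2\ip pW.
\]
By parts (i) and (iv) of Lemma~\ref{lem:explore},
\[
\E_t\ip p{\phi_j^2}\le100\cdot16^{-j}\sum_C\frac{w_Cp_C}{\pi_C}\le200\cdot16^{-j},
\qquad
\E_t\ip pW=\sum_{C\text{ small}}\frac{w_C^2p_C}{\pi_C}\le\frac2{\sqrt k}.
\]
Summing over $j$ and using~\eqref{eq:J} again,
\[
\E_t\sum_{j=1}^J\Gamma_{t,j}
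\le20\gamma\sum_{j\ge1}8^{-j}+\ind\{J\ge2\}\frac{\gamma\,2^JB^2}{10\sqrt k}
\le\frac{20\gamma}7+\frac\gamma{10}\le3\gamma.
\]

\emph{Large components.}
Suppose $0\in\cJ$. Lemma~\ref{lem:explore}(ii) gives $0\le\phi_0\le1/a$. The centered function
\[
\psi=\phi_0-\ip p{\phi_0}=\sum_{C\text{ large}}u_C(\chi_C-p_C)
\]
therefore satisfies $\eta_0\psi\le1$, and so $\Gamma_{t,0}=\eta_0^{-1}\ln\ip p{e^{\eta_0\psi}}\le\eta_0\ip p{\psi^2}$. By parts (i) and (iv) of Lemma~\ref{lem:explore},
\[
\E_t\Gamma_{t,0}\le\frac a2\sum_{C\text{ large}}\frac{w_Cp_C(1-p_C)}{\pi_C}\le U_t.\qedhere
\]
\end{proof}

Now fix a $k$-set $S$, and let $\nu$ be uniform on its $k!$ orderings. We claim that
\begin{equation}\label{eq:oneround}
f_t(S)-\E_tf_t(S_t)\le\E_t\ip{\nu-p_t}{\hat f_t}+\gamma-U_t.
\end{equation}
The left side is at most $\sum_Cw_C(\ind\{S\cap C\ne\emptyset\}-\pi_C)$. Since $\E_tu_C=w_C$, each component included in $\hat f_t$ contributes $w_C(\ind\{S\cap C\ne\emptyset\}-p_C)$ to the first term on the right. If $0\in\cJ$, all components are included, and~\eqref{eq:oneround} follows from parts (i) and (ii) of Lemma~\ref{lem:explore}. If $0\notin\cJ$, part (i) again handles the small components. In this case $\gamma\ge k^{-1/4}$, so a large component has
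\[
1-\pi_C\le1-a\le\frac1{\gamma\sqrt k}\le\gamma.
\]
It contributes at most $\gamma w_C$ to the left side, and~\eqref{eq:oneround} follows.

Sum~\eqref{eq:oneround} over $t$, and apply Proposition~\ref{prop:omd} and Lemma~\ref{lem:stability}. The terms $U_t$ cancel, leaving
\[
\E\sum_t\big(f_t(S)-f_t(S_t)\big)\le D(\nu,p_1)+4\gamma T.
\]

It remains to bound $D(\nu,p_1)$. If $|I|=i$, then $\nu_I$ is uniform on
\[
k(k-1)\cdots(k-i+1)\ge(k!)^{i/k}\ge(k/e)^i
\]
tuples. Hence $\KL(\nu_I\|(p_1)_I)\le|I|\Lambda$, and $D(\nu,p_1)\le k\Lambda\sum_{j\in\cJ}\rho_j/\eta_j$. The levels $j\ge1$ contribute
\[
\sum_{j=1}^J\frac{\rho_j}{\eta_j}\le\frac{20}{\gamma J^2}\sum_{j\ge1}\frac{j^2}{2^j}=\frac{120}{\gamma J^2}.
\]
Level $0$ is present only when $\gamma<k^{-1/4}$, and then
\[
\frac{\rho_0}{\eta_0}=2+\frac2{\gamma\sqrt k}\le\frac4{\gamma k^{1/4}}\le\frac4{\gamma J^2}.
\]
By the choice of $\gamma$ and~\eqref{eq:J}, we conclude that
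\[
\overline R_T\le\frac{124k\Lambda}{\gamma J^2}+4\gamma T=8\gamma T\le8\sqrt{31\cdot37}\,\sqrt{\frac{kT\Lambda}{\ln(ek)}}.
\]
Since $8\sqrt{31\cdot37}<271$, this proves Theorem~\ref{thm:upper}.\qed

\section{Multiple seeds in polynomial time}

The strategy for Theorem~\ref{thm:scaled} is a variant of Exp3~\cite{Auer} and of the algorithm in~\cite{PRVC}. In this appendix, $\gamma\in(0,1]$ is a free parameter and $p_t$ is a distribution on $V$. For a vector $x$ indexed by $V$, write $x(C)=\sum_{i\in C}x(i)$.

\begin{framed}
\noindent\textbf{Exponentiated gradient with component feedback}

\medskip\noindent
Let $p_1$ be uniform on $V$. In round $t=1,\dots,T$:
\begin{enumerate}
\item[(1)] Draw a tuple $\tilde s$ of $k$ independent vertices from $x_t=(1-\gamma)p_t+\gamma p_1$, and play any $k$-set containing its entries.
\item[(2)] For $C\in\Pi_t$, let $\pi_C=1-(1-x_t(C))^k$ and $\beta_C=k(1-x_t(C))^{k-1}$. For $i\in C$, set $\hat g_t(i)=w_C\beta_C\chi_C(\tilde s)/\pi_C$.
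\item[(3)] Set $p_{t+1}(i)\propto p_t(i)e^{\gamma\hat g_t(i)}$.
\end{enumerate}
\end{framed}

The estimate $\hat g_t$ vanishes outside the observed components, so the player can compute it.

\subsection{Proof of Theorem~\ref{thm:scaled}}

Fix a deterministic adversary and a $k$-set $S$, and let $x^*$ be uniform on $S$. The function
\[
\Phi_t(x)=\sum_{C\in\Pi_t}w_C\big(1-(1-x(C))^k\big)
\]
is concave on the nonnegative vectors of total mass at most one. It satisfies $\Phi_t(0)=0$, $\Phi_t(x^*)\ge\alpha_kf_t(S)$, and $\E_tf_t(S_t)\ge\Phi_t(x_t)$. Its gradient $g_t$ at $x_t$ has entries $g_t(i)=w_C\beta_C=\E_t\hat g_t(i)$ for $i\in C$. Using concavity twice,
\begin{align}
(1-\gamma)\alpha_kf_t(S)-\E_tf_t(S_t)
&\le\Phi_t\big((1-\gamma)x^*\big)-\Phi_t(x_t)\notag\\
&\le(1-\gamma)\ip{x^*-p_t}{g_t}-\gamma\ip{p_1}{g_t}.\label{eq:concave}
\end{align}

The probability that exactly one draw lands in $C$ is $x_t(C)\beta_C$, so $x_t(C)\beta_C\le\pi_C$. This has two consequences. First, $0\le\hat g_t(i)\le w_C/x_t(C)\le1/\gamma$ for $i\in C$. Second,
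\begin{equation}\label{eq:cancel}
(1-\gamma)\,\E_t\ip{p_t}{\hat g_t^2}\le\sum_C\frac{x_t(C)w_C^2\beta_C^2}{\pi_C}\le\sum_Cw_C^2\beta_C=\ip{p_1}{g_t}.
\end{equation}
Since $\gamma\hat g_t\le1$, the update satisfies
\[
\KL(x^*\|p_t)-\KL(x^*\|p_{t+1})
=\gamma\ip{x^*}{\hat g_t}-\ln\ip{p_t}{e^{\gamma\hat g_t}}
\ge\gamma\ip{x^*-p_t}{\hat g_t}-\gamma^2\ip{p_t}{\hat g_t^2}.
\]
Summing over $t$ and using $\KL(x^*\|p_1)=\ln(n/k)$ gives
\[
\E\sum_t\ip{x^*-p_t}{g_t}\le\frac{\ln(n/k)}\gamma+\gamma\,\E\sum_t\ip{p_t}{\hat g_t^2}.
\]
Insert this into the sum of~\eqref{eq:concave}. By~\eqref{eq:cancel}, the last term of~\eqref{eq:concave} absorbs the second moments, and we obtain
\[
\E\sum_tf_t(S_t)\ge(1-\gamma)\alpha_k\sum_tf_t(S)-\frac{\ln(n/k)}\gamma.
\]

For the first bound of the theorem, take $\gamma=\sqrt{\ln(n/k)/T}$. If this exceeds $1$, the bound is trivial. For the second, note that $(1-1/k)^k\le e^{-1-1/(2k)}$, so
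\[
\alpha_k-\Big(1-\frac1e\Big)\ge\frac{1-e^{-1/(2k)}}e\ge\frac1{e(2k+1)}\ge\frac1{9k}.
\]
Thus $\gamma=1/(9k)$ satisfies $(1-\gamma)\alpha_k\ge1-1/e$, and the second bound follows.\qed

\section{Additional lower bound proofs}\label{app:lower}

Proposition~\ref{prop:code} calls for codes with few queries $q$ and a large ratio $m/\ell$. The symbol length $\ell$ itself only affects how large the graph must be.

\subsection{Codes from polynomials}

We give the construction of~\cite{KSY,WYek} in the form we need.

\begin{lemma}\label{lem:codes}
Let $Q=2^r\ge4$ and $v\ge1$. There exist $(Q^v,Q-1,\ell,m)$-codes with
\begin{enumerate}
\item[(i)] $m=Q^v$ and $\ell=r\binom{2v}v\le r4^v$;
\item[(ii)] $m=\binom{v+Q-2}{Q-2}\le Q^v$ and $\ell=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $d\ge1$. Let $\mathcal P$ be the space of polynomials in $v$ variables over $\F_Q$ with degree at most $Q-1$ in each variable and total degree less than $d(Q-1)$. Let $m=\dim\mathcal P$. Such a polynomial is determined by its values on $\F_Q^v$. So $m\le Q^v$, and there are points $y_1,\dots,y_m$ at which evaluation is a bijection $\mathcal P\to\F_Q^m$. For $\mu\in\F_2^m\subseteq\F_Q^m$, let $P_\mu\in\mathcal P$ be the polynomial with $P_\mu(y_j)=\mu_j$ for all $j$.

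The positions of the code are the points $y\in\F_Q^v$. The symbol $\Enc(\mu)_y$ lists the coefficients of the monomials of total degree less than $d$ in $P_\mu(y+Z)$, where $Z=(Z_1,\dots,Z_v)$. Written in a basis of $\F_Q$ over $\F_2$, it has $\ell=r\binom{v+d-1}v$ bits.

Let $\cM_j$ consist of the lines through $y_j$, each with $y_j$ removed. These sets have size $Q-1$ and partition the other $Q^v-1$ positions. Fix one of them, $\{y_j+cu:c\in\F_Q\setminus\{0\}\}$, and let $g(X)=P_\mu(y_j+Xu)$. Substituting $Z=(X-c)u$ shows that $g\bmod(X-c)^d$ is a linear function of the symbol at $y_j+cu$. Since $\deg g<d(Q-1)$, the Chinese remainder theorem recovers $g$ linearly from these $Q-1$ residues. Hence
\[
\mu_j=g(0)=\sum_{c\ne0}L_c\big(\Enc(\mu)_{y_j+cu}\big)
\]
for $\F_Q$-linear forms $L_c$ that do not depend on $\mu$. Composing each $L_c$ with a fixed $\F_2$-linear map $\F_Q\to\F_2$ that sends $1$ to $1$ gives the forms required by Definition~\ref{def:code}.

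For (i), take $d=v+1$, which makes the bound on the total degree vacuous. For (ii), take $d=1$.
\end{proof}

\subsection{Proofs of theorems}

Below, $x=\ln k/\ln\ln k$, so that $e^x=k^{1/\ln\ln k}$. All $o(1)$ terms depend only on $k$ and tend to zero as $k\to\infty$.

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $Q=2^r$ be the power of two in $(x/2,x]$. Put $v=\lfloor\ln k/\ln Q\rfloor$ and $K=Q^v$. Then $k/Q<K\le k$. Since $\ln Q=(1+o(1))\ln\ln k$, we also have $v=(1+o(1))x$.

Take the code of Lemma~\ref{lem:codes}(i). For large $k$, the hypothesis $\ln n\ge e^{2x}$ gives
\[
\ell+1\le e^{(\ln4+o(1))x}\le e^{2x}-\ln k\le\log_2(n/k).
\]
So Proposition~\ref{prop:code} applies, with $q<Q$, $K/k>1/Q$, and $m/\ell\ge k/(Qr4^v)$. It yields
\[
R_T^*(\cK_n,k)\ge\frac{\min\{T,\sqrt{kT\Lambda}\}}{160\,Q^2\sqrt{Qr}\;2^{Q+v}}.
\]
The denominator is at most $e^{(\ln4+o(1))x}$, which is at most $e^{2x}=k^{2/\ln\ln k}$ for large $k$.\qed

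\subsubsection{Proof of Theorem~\ref{thm:small}}

For part (a), apply Proposition~\ref{prop:code} to the $(k,1,1,1)$-code that repeats one bit $k$ times.

For part (b), let $Q=2^r$ be the power of two in $(x/128,x/64]$, and again put $v=\lfloor\ln k/\ln Q\rfloor$ and $K=Q^v$. For large $k$, we have $Q\ge4$ and $2Q\le\ln k$, so $v\ge\lfloor x\rfloor\ge64Q$. The code of Lemma~\ref{lem:codes}(ii) then has
\[
64^{Q-2}\le(v/Q)^{Q-2}\le m\le k,\qquad2^{\ell+1}k=2Qk\le n.
\]
Since $T\ge k\Lambda$, the minimum in Proposition~\ref{prop:code} is its second term. For large $k$, we conclude that
\[
R_T^*(\cK_n,k)\ge\frac{8^{Q-2}}{160\,Q^2\,2^Q\sqrt r}\sqrt{T\Lambda}\ge e^Q\sqrt{T\Lambda}\ge k^{1/(128\ln\ln k)}\sqrt{T\Lambda}.
\]
This proves part (b).\qed

\end{document}
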